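# ON THE LINEAR SYSTEMS THAT PRESERVE THE ADJACENCY OF TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murty's test for the adjacency of two tours uses only the assignment constraints, and it is known to miss some adjacent pairs. We ask how many valid inequalities are needed to make it correct. For $n$ cities, $(n!)^{2-o(1)}$ are necessary and $(n!)^2$ are sufficient. If extra variables are allowed and the test is applied to the projection, the number is $2^{\Theta(n)}$. The same bounds hold for undirected tours, and for relaxations that have every edge of the tour polytope as an edge.

## 1. Introduction

A tour of $n$ cities is recorded by the 0-1 matrix $X=(x_{ij})$ of its arcs. Let $K_T$ be the convex hull of these matrices. It lies in the assignment polytope $K_A$, which is described by $2n$ equations and $n^2$ inequalities.

Murty [11] proposed to find the edges of $K_T$ by working with this small system. According to his Theorem 2, two tours are adjacent exactly when no third tour can be formed from their arcs. This is the following test, applied to the system for $K_A$.

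*Declare two tours adjacent if no third tour satisfies with equality all the inequalities that are tight at both.*

For any system of valid inequalities, a pair that passes the test is adjacent. Rao [14] showed that the converse fails for $K_A$; a small example is given in §6. The converse holds for a complete description of $K_T$. Here we ask how far the system must be enlarged before the test becomes correct.

We show that about one inequality for each pair of tours is needed, in the sense that the least number is $(n!)^{2-o(1)}$. For faces of any fixed dimension $d\ge1$ the corresponding number is $(n!)^{d+1-o(1)}$, although $n^2$ inequalities suffice for $d=0$. With extra variables the number needed for edges is $2^{\Theta(n)}$, even if the test has to be correct at only one tour. The coefficients are unrestricted, and no complexity assumption is made.

The lower bounds apply in particular to relaxations that keep every edge of $K_T$ as an edge, so that any move between adjacent tours is a simplex step. This is called the Trubin property, after the theorem on set partitioning in [16]; see [3] for recent work. Papadimitriou [13] proved that nonadjacency of tours is NP-complete. Hence such a relaxation cannot be written down in polynomial time unless P = NP. We know of no earlier unconditional superpolynomial bound for this requirement.

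The known unconditional bounds concern other requirements. A system in the original variables whose integer solutions are the tours needs $2^{\Theta(n)}$ inequalities [9]. With extra variables there are exponential bounds for exact descriptions [4], [15] and for approximate ones [19], and there are lower bounds for exact descriptions of the cone at a vertex [17]. Results of this kind do not by themselves bound the cost of keeping the edges. For example, the Boolean quadric polytope needs exponentially many inequalities even with extra variables [4], but it has a relaxation of quadratic size with the Trubin property [12].

## 2. Notation

$K_S$ is the convex hull of the undirected tours. The letter $K$ stands for either $K_T$ or $K_S$, and a *tour* is a vertex of $K$. We write $[k]=\{1,\dots,k\}$. The letters $\kappa$ and $C$ denote positive absolute constants, not always the same.

A *relaxation* is a polyhedron $Q\supseteq K$ in the space of $K$. It may be given by a linear system in the original variables, or as the projection of the solution set of an *extended system*, which has extra variables. In both cases only the inequalities are counted.

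Let $F$ be a face of $K$. We say that $Q$ *retains* $F$ if $F$ is a face of $Q$. We say that $Q$ *isolates* $F$ if some affine function is nonnegative on $Q$, zero on $F$, and positive at all tours outside $F$. For a system in the original variables, this means that every tour outside $F$ is slack in some inequality that is tight on $F$.

A retained face is isolated. The test of §1 is correct if and only if every edge is isolated.

A *formula* is a conjunction of clauses in 0-1 variables. Its *length* is the number of occurrences of literals. By repeating a literal we may assume that every clause has at least two.

Let $D$ be a loopless directed multigraph and $U$ a set of its vertices. A *route* of $(D,U)$ is a set of arcs that forms a Hamiltonian cycle when directions are ignored, and has one entering and one leaving arc at each vertex outside $U$. If $U=\emptyset$, the routes are the directed Hamiltonian cycles.

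The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that add up to it.

## 3. Mathematical theory

We begin with the upper bounds, which are elementary.

**THEOREM 1.** *Let $n\ge3$ and $d\ge1$.*

(i) *Some relaxation with at most $(n!)^{d+1}$ inequalities in the original variables retains all faces of $K$ of dimension at most $d$.*

(ii) *$K$ itself is given by an extended system with at most $n^22^n$ inequalities.*

*Proof.* (i) Work in the affine hull of $K$. For each nonempty face $F$ of dimension at most $d$, choose at most $n^2$ valid inequalities whose equations define the affine hull of $F$. Each such face is determined by a list of $d+1$ tours. So at most $n^2((n-1)!)^{d+1}\le(n!)^{d+1}$ inequalities are chosen. Let $Q$ be their solution set.

The set $Q\cap\operatorname{aff}F$ is a face of $Q$. It equals $F$ if $F$ is a point. Otherwise let $G$ be any facet of $F$. One of the inequalities chosen for $G$ is not tight on all of $F$, and within $\operatorname{aff}F$ it is the facet inequality of $G$. Hence again $Q\cap\operatorname{aff}F=F$.

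(ii) Tours correspond to the source-to-sink paths in the acyclic network of Held and Karp [8], which has at most $n^22^n$ arcs. Thus $K$ is a linear image of the polytope of unit flows in this network. ∎

Both lower bounds use faces of $K$ defined by logical conditions. Constructions of this kind go back to Papadimitriou [13] and to Billera and Sarangarajan [1]. We need a version that keeps count of the cities.

**LEMMA 1.** *Let $D$ have $\nu\ge3$ vertices. Let $\Phi$ be a formula of length $L$ in the arc variables of $D$ and $b$ further variables. Assume that*

(a) *no two arcs absent from $\Phi$ have the same unordered pair of ends;*

(b) *some arc $e_0$, absent from $\Phi$ and with both ends outside $U$, is the only arc leaving its tail and the only arc entering its head.*

*Let $P$ be the convex hull of the 0-1 vectors that satisfy $\Phi$ and whose arc variables form a route of $(D,U)$. Put $\nu'=\nu+3b+6L$. Then $P$ is affinely isomorphic to a face of $K_T$ if $U=\emptyset$ and $n\ge\nu'$, and to a face of $K_S$ if $n\ge2\nu'-|U|$.*

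*Proof.* All new vertices will lie outside $U$. Subdivide $e_0$ by $b+L$ vertices. Reserve one of the resulting arcs for each further variable and one for each occurrence of a literal. One arc is left over.

*Variables.* Replace the arc $(g,h)$ reserved for a variable by the two directed paths $g,p,p',h$ and $g,p',p,h$, where $p,p'$ are new. A route uses exactly one of these paths. The arc $(g,p)$ represents the variable.

*Clauses.* Let $(g_i,h_i)$, with $i$ taken modulo $k$, be the arcs reserved for a clause with $k$ literals. Add vertices $a_i,b_i$, and replace $(g_i,h_i)$ by two triples of arcs:

$$\text{on: }(g_i,a_i),\ (b_i,h_i),\ (a_{i+1},b_{i+1});\qquad \text{off: }(g_i,h_i),\ (a_{i+1},a_i),\ (b_i,b_{i+1}).$$

The degree conditions force a route to use exactly one of the two triples. If all indices are off, the $a_i$ form a subtour. Otherwise, an index $i$ that is on and is immediately preceded by exactly $j$ indices that are off gives the path

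$$g_i,\ a_i,\dots,a_{i-j},\ b_{i-j},\dots,b_i,\ h_i .$$

These paths cover all the $a_i$ and $b_i$. So the only restriction is that some index be on.

*Couplings.* It remains to make each index on exactly when its literal is true. This is a condition $x_e+x_f=1$. Here $e$ represents the variable, and $f$ is $(g_i,h_i)$ for a positive literal and $(g_i,a_i)$ for a negative one.

To impose it on $e=(g,h)$ and $f=(g',h')$, replace these arcs by the paths

$$g,p,p',p'',h\qquad\text{and}\qquad g',p'',p',p,h'$$

through three new vertices. A route enters $p'$ from one of $p,p''$ and leaves it for the other. The degree conditions at $p$ and $p''$ then force it to use all of one path and none of the other. In later couplings, the first arc of each path stands for the arc it replaced.

The final graph has $\nu'$ vertices, and its routes correspond one-to-one to the vertices of $P$. Each of its arc variables is a constant, an original variable or the complement of one. Every original variable occurs among them. The correspondence is therefore an affine isomorphism. By (a) the graph has no parallel arcs, and no opposite arcs within $U$.

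In the directed case, subdivide the arc left over until there are $n$ vertices. Setting $x_{ij}=0$ for all missing arcs gives the required face.

In the undirected case, split each vertex outside $U$ into an entry vertex and an exit vertex joined by an edge, and forget the directions. Routes correspond to the Hamiltonian cycles that contain all the joining edges. Subdivide one such edge until there are $n$ vertices. These cycles are then the vertices of a face of $K_S$. ∎

## 4. Systems in the original variables

**THEOREM 2.** *Let $n$ be sufficiently large and $1\le d\le n^{1/10}$. Put*

$$B=\left(\frac{\kappa n}{d^{9}\ln^3 n}\right)^{n}.$$

*A relaxation that isolates all $d$-dimensional faces of $K$ needs at least $B^{d+1}$ inequalities in the original variables. For fixed $d$, the least number is therefore $(n!)^{d+1-o(1)}$.*

*Proof.* Take the faces $F(M)$ and tours $t^*(M)$ of Lemma 2 below. For each $M$, some inequality of the system is tight on $F(M)$ and slack at $t^*(M)$. By part (ii) of that lemma, it is tight on no other $F(M')$. So different $M$ require different inequalities. The last assertion follows from Theorem 1 and Stirling's formula. ∎

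**COROLLARY 1.** *If a system in the original variables isolates all edges at a tour $t$, then at least $(n!)^{1-o(1)}$ of its inequalities are tight at $t$.*

*Proof.* Take $d=1$ and keep $M_0$ fixed in the preceding proof. Renumber the cities so that $t_0(M_0)=t$. ∎

Thus the Trubin property forces every tour to be an extremely degenerate vertex.

**LEMMA 2.** *For $n,d,B$ as in Theorem 2, there are sets $\mathcal M_0,\dots,\mathcal M_d$, each of size at least $B$, and tours $t_i(M_i)$ for $M_i\in\mathcal M_i$, with the following properties. For each $M=(M_0,\dots,M_d)$ in $\mathcal M_0\times\dots\times\mathcal M_d$ there is a tour $t^*(M)$ such that*

(i) *$t_0(M_0),\dots,t_d(M_d)$ are the vertices of a $d$-dimensional face $F(M)$, and $t^*(M)\notin F(M)$;*

(ii) *an affine function that is nonnegative on $K$, and vanishes on $F(M)$ and on $F(M')$ for some $M'\ne M$, also vanishes at $t^*(M)$.*

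The rest of this section proves the lemma. Nearly all the cities will carry freely chosen matchings. The few others make sure that recombining two different choices releases three variables that are otherwise restricted.

### 4.1. The construction

Put $\ell=(d+1)^3\lceil\ln n\rceil$ and $m=2\ell^3$. An integer $w\ge2$ is chosen in Step 5. We call $0,\dots,d$ *colors*.

*Step 1. Layers.* There are $m$ layers, labeled $(a,\pm,k)$ with $a\in\{0,\dots,\ell-1\}^2$ and $k\in[\ell]$. Each consists of $w$ vertices, numbered by $[w]$.

For a color $i$ and a point $a$, let $a'=a+(i,i^2)$, reduced modulo $\ell$, and form the sequence

$$(a,+,1),\ (a',-,1),\ (a,+,2),\ (a',-,2),\ \dots,\ (a',-,\ell).$$

Concatenate these $\ell^2$ sequences in any order. The result is a list $\Pi_i$ of all the layers.

A *link* of $\Pi_i$ is a pair of consecutive layers. It is *free* if it lies within one of the sequences for which no reduction modulo $\ell$ took place. Otherwise it is *fixed*. There are at most $\ell^2-1+2\ell^2(d+d^2)$ fixed links. So the number $k_i$ of free links satisfies

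$$k_i-1\ \ge\ m-2(d+1)^2\ell^2\ \ge\ m(1-1/\ln n).\tag{1}$$

Define

$$\varphi_i(a,-,k)=a_2-2ia_1,\qquad \varphi_i(a,+,k)=i^2-a_2+2ia_1 .$$

If the layers $A,A'$ form a free link of $\Pi_j$, then

$$\varphi_i(A)+\varphi_i(A')=(j-i)^2.\tag{2}$$

In particular, no pair of layers is a free link for two colors.

For each free link of $\Pi_i$, put into $D$ all $w^2$ arcs from the earlier layer to the later one. These are the *free arcs* of color $i$. For each fixed link put in only the $w$ arcs between equally numbered vertices. These are *fixed arcs* of color $i$.

*Step 2. Tracks.* Add $w$ directed paths on new vertices, called tracks. For each color $i$ and each $r\in[w]$, add two more fixed arcs of color $i$. One goes from vertex $r$ of the last layer of $\Pi_i$ to the start of track $r$. The other goes from the end of track $r$ to vertex $r$ of the first layer of $\Pi_i$.

For $j=1,\dots,w-1$ in this order, tracks $j$ and $j+1$ pass through a group of $2d+3$ successive junctions. A junction occupies an arc $(g,h)$ of one track and an arc $(g',h')$ of the other, and adds the crossing arcs $(g,h')$ and $(g',h)$. In the first junction of each group, delete the two straight arcs.

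The other junctions are *switches*. A route uses either both straight arcs of a switch (state 0) or both crossing arcs (state 1). Denote the states in group $j$ by $y_{ji},y'_{ji}$, for $0\le i\le d$.

Give one track an additional arc to serve as $e_0$. The tracks need $O(dw)$ vertices in all. Take $U=\emptyset$ for $K_T$. For $K_S$, let $U$ consist of the vertices in the layers.

*Step 3. Linkages.* A *linkage* $N$ of color $i$ is a choice of a perfect matching on every free link of $\Pi_i$. Let $\pi(N)$ be the permutation of $[w]$ obtained by composing these matchings in order. Let $\mathcal M_i$ be the set of linkages of color $i$ for which this is the identity. Then

$$|\mathcal M_i|=(w!)^{k_i-1}.\tag{3}$$

Take $N$, the fixed arcs of color $i$, and the tracks with switch states $y$. These arcs form a route exactly when

$$\tau_{w-1}^{\epsilon_{w-1}}\cdots\tau_1^{\epsilon_1}\,\pi(N)\tag{4}$$

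is a cyclic permutation. Here $\tau_j$ transposes $j$ and $j+1$. The exponent $\epsilon_j$ is 1 if an even number of switches in group $j$ are in state 1, and is 0 otherwise. We use two facts.

(α) If $\pi(N)$ is the identity, then (4) is cyclic if and only if all $\epsilon_j=1$.

(β) If $\pi(N)$ is not the identity, then (4) is cyclic for some choice of exponents that includes a zero.

To prove them, go through $j=1,\dots,w-1$. Put $\epsilon_j=1$ just when $j$ and $j+1$ lie in different cycles of the product formed so far. Each such step merges two cycles, and the final product is cyclic. The number of exponents equal to 1 is one less than the number of cycles of $\pi(N)$. This proves (β) and the sufficiency in (α). If $\pi(N)$ is the identity and $\epsilon_j=0$, then (4) leaves $[j]$ invariant, which proves the necessity.

*Step 4. The formula.* Introduce further variables $u_0,\dots,u_d$ and $z=(z_1,z_2,z_3)$. Let $\Phi$ express the following conditions.

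(A) Exactly one $u_i$ equals 1. A fixed arc of color $i$ is used if and only if $u_i=1$.

(B) If $u_i=1$, then for every $j$ we have $y_{ji}+y'_{ji}\le1$, and $y_{jk}=y'_{jk}$ for all $k\ne i$.

(C) If $u_i=1$ and $y_{ji}=y'_{ji}=0$ for all $j$, then

$$z\in\{000,111\}\ \text{ when } i=0,\qquad z\in\{111,001,100\}\ \text{ when } i\ge1.$$

These can be written with lengths $O(d^3\ell^2w)$, $O(d^2w)$ and $O(dw)$, respectively. Every fixed arc occurs in (A), so the hypotheses of Lemma 1 hold.

*Step 5. The count.* The number of cities required by Lemma 1 is at most

$$mw+O(d^3\ell^2w)\le mw(1+C/\ln n).$$

Choose the largest $w$ for which the right side is at most $n$. We may then regard $P$ as a face of $K$.

Since $m=O(n^{9/10}\ln^3n)$, we have $mw\ge n-O(n/\ln n)$, and $w\ge n/(2m)$ for large $n$. By (1) and (3),

$$|\mathcal M_i|\ \ge\ (w/e)^{\,n-O(n/\ln n)}\ \ge\ w^ne^{-O(n)}\ \ge\ B,$$

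provided $\kappa$ is small enough.

### 4.2. Proof of Lemma 2

Write $(i,N,y,z)$ for the vector with $u_i=1$, the fixed arcs of color $i$, the linkage $N$, the switch states $y$ and the last three variables $z$.

Let $y^i$ have $y_{ji}=y'_{ji}=0$ for all $j$, and all other switches in state 1. Put $z^0=000$, and $z^i=111$ for $i\ge1$. Define

$$t_i(M_i)=(i,M_i,y^i,z^i),\qquad t^*(M)=(0,M_0,y^0,111).$$

These satisfy $\Phi$, and by (α) they are vertices of $P$.

(i) Consider the face of $P$ on which all free arcs outside $M_0\cup\dots\cup M_d$ vanish. Let $s$ be a vertex of this face with $u_i=1$.

By (A), $s$ has the same fixed arcs as $t_i(M_i)$. Hence it has the same number of free arcs at each vertex of each layer. The sum of $\varphi_i$ over the ends of the free arcs is therefore the same for both, namely zero. By (2), $s$ has free arcs of color $i$ only. They lie in $M_i$, and by their number they are all of $M_i$. This argument does not use directions, so it applies to both choices of $U$.

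By (α) and (B), $s$ has $y_{ji}=y'_{ji}=0$ for every $j$. The sum of all its switch states is thus at most $2d(w-1)$, with equality only for $y=y^i$. Condition (C) also applies to $s$, and gives

$$2z_1-3z_2+2z_3+u_0\ge1,$$

with equality only for $z=z^i$.

Making these two inequalities tight leaves a face $F(M)$ whose vertices are exactly the $t_i(M_i)$. The coordinates $u_i$ show that these are affinely independent. The tour $t^*(M)$ is not among them.

(ii) Let $c$ be the given function. On the vectors just introduced it has the form

$$c(i,N,y,z)=c_i(N)+\sum_{j,k}(\alpha_{jk}y_{jk}+\alpha'_{jk}y'_{jk})+\beta\cdot z,$$

where each $c_i$ is affine. We shall prove that $\beta=0$. This suffices, since $t^*(M)$ differs from $t_0(M_0)$ only in $z$.

Choose $i$ with $M_i\ne M'_i$, and any color $k\ne i$. In $t_k(M_k)$, change $y_{ji}$ and $y'_{ji}$ from 1 to 0 for one value of $j$. This preserves (4) and $\Phi$, so $\alpha_{ji}+\alpha'_{ji}\le0$. The two switches play the same role, and we may assume that

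$$\alpha_{ji}\le0\quad\text{for every } j.\tag{5}$$

Take a link on which $M_i$ and $M'_i$ differ, and exchange their matchings on that link. We obtain linkages $N,N'$ with $N+N'=M_i+M'_i$. Neither $\pi(N)$ nor $\pi(N')$ is the identity, because exactly one factor of each product has changed. Since $c_i(M_i)=c_i(M'_i)$, we may assume that $c_i(N)\le c_i(M_i)$.

By (β), we can complete $N$ to a route by starting from $y^i$ and raising $y_{ji}$ to 1 for a nonempty set of indices $j$. Call the new states $y$. Condition (B) holds, and (C) now imposes nothing. Hence $(i,N,y,z)\in P$ for every $z\in\{0,1\}^3$. By (5),

$$0\ \le\ c(i,N,y,z)\ \le\ c(t_i(M_i))+\beta\cdot(z-z^i)\ =\ \beta\cdot(z-z^i).\tag{6}$$

*Case 1: $i=0$.* By (6), $\beta\ge0$. Replacing $z$ by $001$ and by $100$ in $t_1(M_1)$ gives vertices of $P$. So $\beta_1+\beta_2\le0$ and $\beta_2+\beta_3\le0$. Thus $\beta=0$.

*Case 2: $i\ge1$.* By (6), $\beta\le0$. But $\beta_1+\beta_2+\beta_3=c(t^*(M))\ge0$. Thus again $\beta=0$. ∎

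## 5. Systems with extra variables

**THEOREM 3.** *Let $n$ be sufficiently large and let $t$ be a tour. An extended system whose projection is a relaxation isolating all edges of $K$ at $t$ has at least $2^{\kappa n}$ inequalities. The least number is therefore $2^{\Theta(n)}$.*

The usual method, due to Yannakakis [18], starts from inequalities known to be valid for the projection. Here none is prescribed, since each edge can be isolated by many different functions. We shall construct edges for which every isolating function implies a prescribed inequality.

*Proof.* Let the system have $R$ inequalities. Apply Lemma 3 below to the formula and sets of Lemma 4, taking the even number $v$ as large as Lemma 3 permits. Then $v=\Theta(n)$, $m=O(n)$, and

$$mR+m+1\ge 2^v/(2v).$$

This gives the lower bound. The upper bound is Theorem 1(ii). ∎

**LEMMA 3.** *Let $\Psi$ be a formula of length $L$ in $m$ variables, and regard its solutions as subsets $Y$ of $[m]$. Let $\mathcal I$ be a family of subsets of $[m]$ such that $|I\cap Y|\ge2$ for every $I\in\mathcal I$ and every solution $Y$. Suppose that $n\ge C(L+m)$, and that a relaxation given by an extended system with $R$ inequalities isolates all edges of $K$ at a tour $t$. Then the matrix $(|I\cap Y|-1)$ has nonnegative rank at most $mR+m+1$.*

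*Proof.* Use variables $u,h$, and $\xi_e,\omega_e,\eta_e,\sigma_e$ for $e\in[m]$, subject to the following conditions.

(a) If $u=0$, then all $\sigma_e=0$. If $u=h=0$, then all variables are zero.

(b) If $u=0$ and $h=1$, then $\xi$ satisfies $\Psi$, and $\omega_e\le\eta_e$ for all $e$. Moreover $\eta_e\le\eta_{e+1}$ and $\eta_e+\omega_{e+1}\le1$ for $e<m$.

(c) If $u=1$, then $\omega_e\le\xi_e+\sigma_e$ for all $e$.

In (b), at most one $\omega_e$ can equal 1. The conditions form a formula of length $O(L+m)$. Apply Lemma 1 with $D$ a directed triangle and $U=\emptyset$. The convex hull $P$ of the solutions becomes a face of $K$. Renumber the cities so that the zero solution is $t$.

For $I\in\mathcal I$, let $s_I$ be the solution with $\sigma_e=0$ for $e\in I$ and all other variables equal to 1.

*The tours $t$ and $s_I$ are adjacent.* Since $0\le\sigma_e\le u$ on $P$, the equations $\sigma_e=0$ for $e\in I$ and $\sigma_e=u$ for $e\notin I$ define a face. It contains both tours. On this face consider

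$$\beta=\sum_{e\in I}\xi_e-\sum_e\omega_e-\frac1{3m+2}\Big(h+\sum_e(\xi_e+\omega_e+\eta_e)\Big).$$

At a vertex with $u=0$ other than $t$, condition (b) gives

$$\beta\ge2-1-\frac{3m+1}{3m+2}>0.$$

A vertex with $u=1$ other than $s_I$ arises from $s_I$ by lowering some of $h,\xi_e,\omega_e,\eta_e$ to zero. By (c), whenever $\xi_e$ with $e\in I$ is lowered, so is $\omega_e$. Hence $\beta>\beta(s_I)$ at such a vertex.

The function $\beta-\beta(s_I)u$ is therefore zero at $t$ and $s_I$, and positive at all other vertices of the face. This proves the adjacency.

*The form of an isolating function.* Let $c$ be any affine function that is nonnegative on the relaxation, zero at $t$ and $s_I$, and positive at the other tours. On $P$ we may write it as a linear function of our variables. Denote the coefficient of $\xi_e$ by $c[\xi_e]$, and similarly for the others.

Starting from $s_I$, we obtain another solution by lowering any single one of $h$, $\eta_e$, $\omega_e$, or any single $\xi_e$ with $e\notin I$. All these variables therefore have negative coefficients. Scale $c$ so that the least $c[\omega_e]$ is $-1$, and let it be attained at $e=j$.

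We also obtain a solution by lowering $\xi_e$ and $\omega_e$ together. So $c[\xi_e]<-c[\omega_e]\le1$. Writing $\mathbf 1_I$ for the indicator of $I$, we conclude that

$$c[\xi_e]\le\mathbf 1_I(e)\quad\text{for all } e.\tag{7}$$

*The factorization.* For a solution $Y$ of $\Psi$, let $s_{Y,j}$ have $u=0$, $h=1$, $\sigma=0$ and $\xi=\mathbf 1_Y$, with $\omega_e=1$ just for $e=j$, and $\eta_e=1$ just for $e\ge j$. This is a vertex of $P$. Evaluating $c$ there gives

$$|I\cap Y|-1=c(s_{Y,j})+\Big(-c[h]-\sum_{e\ge j}c[\eta_e]\Big)+\sum_{e\in Y}\big(\mathbf 1_I(e)-c[\xi_e]\big).\tag{8}$$

Here $c$ and $j$ depend only on $I$.

For each tour $s$, fix a solution of the extended system that projects to $s$. Let $\Delta_1(s),\dots,\Delta_R(s)$ be its slacks. By Farkas' lemma,

$$c(s)=\lambda_0+\sum_r\lambda_r\Delta_r(s),$$

where the $\lambda_r$ are nonnegative and depend only on $I$.

Substitute this in (8). The terms $\lambda_r\Delta_r(s_{Y,j})$ give at most $mR$ nonnegative matrices of rank one, one for each pair $(j,r)$. The terms independent of $Y$ give one more. By (7), the last sum gives at most $m$ more. ∎

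It remains to supply a suitable matrix. We claim no novelty for the next two lemmas, and include proofs for completeness. The matrix is of the type studied by Göös, Jain and Watson [5], and the functional $\Lambda$ comes from Grigoriev [7]. For decompositions like that of Lemma 5 see [6] and [10]. For fully exponential bounds on approximate formulations see [19].

**LEMMA 4.** *For every large even $v$ there are $\Psi$ and $\mathcal I$ as in Lemma 3, with $L+m=O(v)$, for which $(|I\cap Y|-1)$ has nonnegative rank at least $2^v/(2v)$.*

*Proof.* There is a constant $\theta>0$ such that, for all large even $v$, some cubic graph $(V,E)$ on $v$ vertices satisfies $|\delta(W)|\ge\theta|W|$ whenever $|W|\le v/2$ [2]. Here $\delta(W)$ is the set of edges with exactly one end in $W$.

Choose signs $\chi_p$, $p\in V$, with product $-1$. For $z\in\{\pm1\}^E$ put

$$\psi_W(z)=\prod_{p\in W}\chi_p\prod_{e\in\delta(W)}z_e .$$

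Then $\psi_W\psi_{W'}=\psi_{W\triangle W'}$ and $\psi_V=-1$. So for every $z$, some vertex $p$ has $\psi_{\{p\}}(z)=-1$.

Fix an integer $q$ with $4\cdot3^{3/2}\le q^{\theta/12}$. The variables of $\Psi$ are the triples $(p,\tau,k)$ with $p\in V$, $\tau\in[q]^{\delta(p)}$ and $k\in\{1,2\}$. For $x\in[q]^E$, let $Y(x)$ consist of the triples in which $\tau$ is the restriction of $x$.

These sets are the solutions of a formula of length $O(v)$. It says that the two copies agree, that exactly one $\tau$ is chosen at each vertex, and that the choices at neighboring vertices agree on their common edge.

For a family $y$ of functions $y_e:[q]\to\{\pm1\}$, let $I(y)$ consist of the triples with $\chi_p\prod_{e\in\delta(p)}y_e(\tau_e)=-1$. Writing $z_e=y_e(x_e)$, we have

$$|I(y)\cap Y(x)|-1=H(z),\qquad\text{where } H=\sum_p(1-\psi_{\{p\}})-1\ge1.$$

Thus the sets $I(y)$ form an admissible family $\mathcal I$.

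For a function $G$ of $z$ define

$$\Lambda(G)=\sum_{|W|\le v/3}\mathbb E_z[G\psi_W].$$

All expectations are uniform. The graph is connected, so the sets $W$ in this sum have distinct cuts and their $\psi_W$ are orthonormal. Hence $\Lambda(1)=\Lambda(\psi_{\{p\}})=1$, and $\Lambda(H)=-1$.

For $\rho\in\{-1,0,1\}^E$ put $G_\rho=\prod_e(1+\rho_ez_e)$, and let $|\rho|$ be the size of the support of $\rho$. Since $G_\rho$ is nonnegative with mean 1, we always have $\Lambda(G_\rho)\ge-2^v$.

Suppose that $|\rho|\le\theta v/6$. Only those $W$ whose cuts lie in the support of $\rho$ can contribute to $\Lambda(G_\rho)$. They have size at most $v/6$, so they form a group $\Gamma$ under symmetric difference. Then

$$\sum_{W\in\Gamma}\psi_W=\frac1{|\Gamma|}\Big(\sum_{W\in\Gamma}\psi_W\Big)^2\ge0,$$

and so $\Lambda(G_\rho)\ge0$.

Now let the matrix be a sum of $r$ nonnegative matrices of rank one. Its entries are at most $2v$. So each summand has the form $2v\,f(x)g(y)$, where $f$ and $g$ take values in $[0,1]$.

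Average $fg$ over the pairs $(x,y)$ that produce a given $z$. By Lemma 5, the result is $\sum_\rho a_\rho G_\rho(z)$, where $a_\rho=\mathbb E_y[g\,p_\rho]$ lies between $0$ and $q^{-|\rho|/2}$. The value of $\Lambda$ on this average is at least

$$-3^{3v/2}\,2^v\,q^{-\theta v/12}\ \ge\ -2^{-v}.$$

The averages of the $r$ summands add up to $H$. Therefore $-1\ge-2vr\,2^{-v}$. ∎

**LEMMA 5.** *Let $E$ be a finite set and $f:[q]^E\to[0,1]$. With $y$, $z$ and $G_\rho$ as above, there are functions $p_\rho(y)\ge0$ such that $\mathbb E_y[p_\rho^2]\le q^{-|\rho|}$ and*

$$\mathbb E_x\Big[f(x)\prod_{e\in E}\big(1+z_ey_e(x_e)\big)\Big]=\sum_\rho p_\rho(y)\,G_\rho(z).$$

*Proof.* We use induction on $|E|$. The empty case is clear.

Fix $e\in E$. For each value $a$ of $x_e$, the induction hypothesis on $E\setminus\{e\}$ gives functions $p_{a,\rho'}$, which do not depend on $y_e$. The left side is then $\sum_{\rho'}(A+z_eA')G_{\rho'}$, where for each $\rho'$

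$$A=\frac1q\sum_ap_{a,\rho'},\qquad A'=\frac1q\sum_ay_e(a)\,p_{a,\rho'} .$$

Since $|A'|\le A$, the three coefficients in

$$A+z_eA'=(A-|A'|)+\max(A',0)\,(1+z_e)+\max(-A',0)\,(1-z_e)$$

are nonnegative. Take them as $p_\rho$ for $\rho_e=0,1,-1$, respectively.

By convexity, $\mathbb E[A^2]\le q^{-|\rho'|}$. The signs $y_e(a)$ are independent with mean zero, so

$$\mathbb E[A'^2]=q^{-2}\sum_a\mathbb E[p_{a,\rho'}^2]\le q^{-|\rho'|-1}.$$

These give the required bounds. ∎

## 6. A numerical example

Let $n=6$, and list each tour by the order of its cities:

$$t_1=123456,\qquad t_2=143652,\qquad t_3=145236 .$$

An assignment formed from the arcs of $t_1$ and $t_2$ takes all its odd rows from one of these tours, and likewise all its even rows. So there are four such assignments. They are $t_1$, $t_2$, $t_3$, and the assignment with subtours $12$, $34$ and $56$.

The three tours span a triangular face of $K_T$. Hence $t_1$ and $t_2$ are adjacent, although $t_3$ makes them fail the test for $K_A$.

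The inequality $x_{12}+x_{21}\le1$ is tight at $t_1$ and $t_2$ and slack at $t_3$. Adding it corrects the test for this pair. By Theorem 2, for large $n$ neither the subtour inequalities nor any other family of at most $(n!)^{1.99}$ valid inequalities corrects it for all pairs.
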